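\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Guessing Any Binary Password from Pooled Copies with Deletions:\\ Exponent $\epsilon$ with a Number of Agents Quasipolynomial in $1/\epsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user who adapts a password for another account may drop characters as well as change them. Adversaries who hold several such sister passwords then have to combine copies that are not aligned. We study how quickly pooling these copies reduces the number of guesses.

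The password is an arbitrary binary string of length $n$. Each agent sees an independent copy, in which every bit is deleted with a fixed probability $\delta\in(0,1)$ and every surviving bit is flipped with a fixed probability $\beta<1/2$. We prove that $\exp((\log(3/\epsilon))^{C})$ coordinated agents find the password in at most $e^{\epsilon n}$ guesses on average, for every $\epsilon\in(0,1]$, every length and every password. Here $C$ depends only on $\delta$ and $\beta$. In the worst case, no polynomial in $1/\epsilon$ is enough, and no fixed number of uncoordinated agents brings the exponent below a positive constant.

The upper bound lifts the low-order statistics of Burudgunte, Valiant and Wang from strings of length $\mathrm{poly}(1/\epsilon)$ to strings of any length. The superpolynomial lower bound follows from a recent lower bound for trace reconstruction. As consequences, a single copy reveals a fraction of the entropy of any binary source that is at least inverse quasipolynomial in $n/H(\X)$, and any string can be recovered from a $b$-bit checksum and a number of copies quasipolynomial in $n/b$.
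\end{abstract}

\section{Introduction}

The strength of a password against a brute-force attack is measured by the number of attempts needed to find it. Alice draws a secret $\X$ of length $n$, and Bob submits candidates until one is accepted. The number of his attempts is the \emph{guesswork}, and the exponential growth rate of its moments is the guessing exponent. In a targeted attack Bob also knows something about Alice, such as a similar password that leaked from another of her accounts \cite{das,wang}.

Salamatian, Huleihel, Beirami, Cohen and M\'edard \cite{source} asked what $m$ agents, each holding one such sister password, gain by coordinating. They modeled a sister password as the output of a memoryless channel. For uniform binary passwords with erasures or bit flips, they found that the exponent of a centralized attack tends to zero as $m$ grows, while that of a decentralized attack stays positive. Their centralized attack treats each position separately, for instance by a majority vote. This is possible because all copies are aligned.

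As noted in \cite{source}, sister passwords observed in practice are close in Levenshtein distance. Once characters can be dropped, there are no columns in which to vote. Nor can the agents count on the password to be random enough to realign the copies, since it may contain long runs and repetitions. In this paper we study pooling under deletions, with no assumption on the distribution of the password.

\noindent\textbf{Related Work:} Guesswork was introduced by Massey \cite{massey} and related to R\'enyi entropy by Ar{\i}kan \cite{arikan}. Guessing under erasures was analyzed in \cite{christiansen}. For memoryless channels, the uncertainty left by $m$ views converges exponentially in $m$ \cite{wu,rameshwar}.

Recovering a string exactly from copies with deletions is the trace reconstruction problem \cite{batu}. Burudgunte, Valiant and Wang \cite{bvw} proved that $\exp(\mathrm{polylog}\,n)$ traces suffice for every string, and an explicit bound of this form appears in \cite{oaiupper}. It is shown in \cite{oailower} that $n^{\Omega(\log\log n)}$ traces are necessary. These results concern a number of traces that grows with $n$. With $\exp(O(\log^{1/3}(1/\epsilon)))$ traces, one can approximate a uniformly random string within edit distance $\epsilon n$ \cite{chaseperes}, or decode a suitably designed code of rate $1-\epsilon$ \cite{bls}. Both results restrict the input. For a single trace, Jeong and Pernice \cite{jeong} proved that the uniform source has a positive information rate at every deletion probability below one. Sun \cite{sun} found the order of this rate for i.i.d.\ sources at high deletion probability.

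\noindent\textbf{Main Contributions:} We consider binary passwords and copies with independent deletions and flips, at fixed rates $\delta\in(0,1)$ and $\beta\in[0,1/2)$. Let $E^{(c)}_\rho(m)$ be the exponent of the $\rho$-th moment of the centralized guesswork, for the worst password distribution. We prove that, for large $m$,
\[
\rho\,\exp\Big(-\frac{C\log m}{\log\log m}\Big)\le E^{(c)}_\rho(m)\le \rho\,\exp\big(-(\log m)^{c}\big).
\]
The number of agents needed to reach exponent $\epsilon$ is therefore at most quasipolynomial, and more than polynomial, in $1/\epsilon$. Without deletions it is $O(\log(1/\epsilon))$.

The upper bound is the main result. It holds at every finite length and for every individual password. One might try to derive it by cutting the password into blocks of length $\mathrm{poly}(1/\epsilon)$, guessing the block boundaries in each copy, and reconstructing each block. This fails: a block needs more copies than it has bits, so the boundaries are harder to guess than the password. We overcome this by showing that, at a suitable larger block length, a \emph{sublinear} number of copies already leaves few candidates.

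We use two results on trace reconstruction, stated as Facts~\ref{f:upper} and~\ref{f:lower}. We also borrow two ideas from \cite{bvw}: simulating several traces from one, and reaching larger scales through products of local statistics. The step that makes the number of copies independent of $n$ is a rank argument, which nearly cubes the scale while only squaring the required accuracy. We count guesses only, and make no claim about the time needed to construct the list. Insertions are not covered.

\section{Notation and Background}

Logarithms are natural. We write $[a:b]$ and $(a,b]$ for intervals of integers, and $x(a,b]$ for a substring. Unless marked otherwise, norms are Euclidean, and Frobenius for matrices and tensors. For a probability measure $\nu$ and a vector-valued function $f$ on $\mathbb Z$, we put $\av{\nu}{f}=\sum_s\nu(s)f(s)$ and $\nabla f(s)=f(s+1)-f(s)$. Constants, including those in $O(\cdot)$, may depend on $\delta$ and $\beta$.

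\noindent\textbf{Guesswork with side-information:} A guessing function $G(\cdot|y)$ is, for each observation $y$, a bijection from $\{0,1\}^n$ to $[1:2^n]$. The optimal one, $G^*$, follows decreasing posterior probability. Since $\sum_x 1/G(x|y)\le 1+n$, Gibbs' inequality gives the standard bound
\begin{equation}\label{e:arikan}
\bE\log G(\X|\Y)\ge H(\X|\Y)-\log(1+n).
\end{equation}

\noindent\textbf{The channel:} Fix $\delta\in(0,1)$ and $\beta\in[0,1/2)$, and let $p=1-\delta$. A \emph{copy} of $x$ is formed by retaining each bit with probability $p$ and flipping each retained bit with probability $\beta$, all independently. The retained positions are not revealed. Let $W(\cdot|x)$ be the law of a copy, and let
\[
Z(x,\bar x)=\sum_y\sqrt{W(y|x)W(y|\bar x)}
\]
be the Bhattacharyya coefficient. For $m$ independent copies the coefficient is $Z^m$, and randomized processing cannot decrease it. Given $m$ copies of $x$, the probability that $\bar x$ has likelihood at least that of $x$ is at most $Z(x,\bar x)^m$. A copy of a concatenation is a concatenation of independent copies, so
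\begin{equation}\label{e:super}
Z(x_1x_2,\bar x_1\bar x_2)\ge Z(x_1,\bar x_1)\,Z(x_2,\bar x_2).
\end{equation}

\noindent\textbf{Background on trace reconstruction:} A \emph{trace} is a copy without flips. The sample bound of \cite[Theorem~43]{bvw} is proved by exhibiting, for each pair of strings, one distinguishing product of few bits. We use the result in this form, which is the outcome of the induction in that proof (Lemma~42 and Proposition~36 there).

\begin{fact}[\cite{bvw}]\label{f:upper}
For every $p_0\in(0,1)$ there is a $C$ such that the following holds for all large $\ell$, with $\Lambda=(\log\ell)^C$. For distinct $u,v\in\{0,1\}^\ell$ there are a retention probability $p'\le p_0$, a padding length $a\le e^{\Lambda}$ and a set $I$ of at most $\Lambda$ indices such that $\bE\prod_{i\in I}Y_i$ differs by at least $e^{-\Lambda}$ between a trace $Y$ of $0^au$ and a trace $Y$ of $0^av$. Entries beyond the end of a trace are read as $0$.
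\end{fact}

\begin{fact}[\cite{oailower}]\label{f:lower}
For every $\delta\in(0,1)$ there is a $c_0>0$ such that, for large $\ell$, reconstructing every string in $\{0,1\}^\ell$ with probability at least $2/3$ requires at least $\ell^{c_0\log\log\ell}$ traces.
\end{fact}

\begin{definition}
An \emph{$(\ell,S)$-separating family} consists of at most $S$ real functions $t$ of finite binary words, with two properties.
\begin{enumerate}
\item On words of any given length, $t$ is a multilinear polynomial of degree at most $\log S$, and the absolute values of its coefficients sum to at most $1$.
\item For any distinct $u,v\in\{0,1\}^\ell$, the expectations of some $t$ on traces of $u$ and of $v$, with retention probability $p/12$, differ by at least $1/S$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{l:family}
There is a $C_1\ge1$ such that an $(\ell,\exp((\log\ell)^{C_1}))$-separating family exists for all large $\ell$.
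\end{lemma}
\begin{IEEEproof}
Apply Fact~\ref{f:upper} with $p_0=p/12$. Necessarily $I\subset[1:a+\ell]$. Rounding $p'$ down to a multiple of $e^{-\Lambda}/(4(a+\ell))$ changes each expectation by at most $e^{-\Lambda}/4$, and leaves $e^{O(\Lambda^2)}$ possible triples $(p',a,I)$. Given a triple and a word $y$, retain each bit of $y$ with probability $p'/p_0$, prepend $\mathrm{Bin}(a,p')$ zeros, and multiply the entries indexed by $I$. Let $t(y)$ be the mean of the result. It is an average of terms, each of which is zero or a monomial of degree at most $\Lambda$.
\end{IEEEproof}

\section{Coordinated Brute-Force Attack}

The password $\X$ has an arbitrary law $P$ on $\{0,1\}^n$. Agent $i$ holds a copy $\Y_{(i)}$, and the copies are independent given $\X$.

\noindent\textbf{Centralized:} One list is built from all the copies. We define
\[
E^{(c)}_\rho(m)=\limsup_{n\to\infty}\frac1n\log\sup_P\bE\big[G^*(\X|\Y_{(1)},\dots,\Y_{(m)})^\rho\big].
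\]
We let $G_{\rm ML}$ order the candidates by decreasing likelihood $\prod_iW(\Y_{(i)}|x)$. This order does not depend on $P$.

\noindent\textbf{Decentralized:} Agent $i$ uses a guessing function $G_i(\cdot|\Y_{(i)})$, and the attack ends with the first success. The functions $G_i$ may be designed jointly in advance.

\subsection{Centralized Mechanism}

\begin{theorem}\label{t:main}
There is a $C=C(\delta,\beta)$ such that, with
\[
m(\epsilon)=\big\lceil\exp\big((\log(3/\epsilon))^C\big)\big\rceil,
\]
we have for all $\epsilon\in(0,1]$, $n\ge1$ and $x\in\{0,1\}^n$,
\begin{equation}\label{e:main}
\sum_{\bar x\in\{0,1\}^n}Z(x,\bar x)^{m(\epsilon)}\le e^{\epsilon n}.
\end{equation}
Moreover, for all $\rho>0$ and $m\ge\max\{1,\rho\}\,m(\epsilon)$,
\begin{equation}\label{e:moment}
\bE\big[G_{\rm ML}(\X|\Y_{(1)},\dots,\Y_{(m)})^\rho\,\big|\,\X=x\big]\le e^{\rho\epsilon n}.
\end{equation}
\end{theorem}

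\begin{remark}
The parameter $\epsilon$ may depend on $n$. At $\epsilon=1/(4n)$, \eqref{e:main} says that the first guess is wrong with probability less than $1/3$, which is exact reconstruction from quasipolynomially many copies. The theorem covers the whole range between this case and constant $\epsilon$.
\end{remark}

Theorem~\ref{t:main} rests on the following transfer from one length to all lengths. Its proof, in Section~\ref{s:proof}, uses neither Fact~\ref{f:upper} nor Fact~\ref{f:lower}.

\begin{theorem}\label{t:transfer}
There are constants $J_*$ and $C_*$ with the following property. Let $J\ge J_*$ be a power of two, let $J\le S\le\exp(J^{1/4000})$, and suppose that a $(2J,S)$-separating family exists. Then, for all $m\ge\exp(C_*\log^3S)$, $n\ge1$ and $x\in\{0,1\}^n$,
\[
\sum_{\bar x\in\{0,1\}^n}Z(x,\bar x)^m\le\exp(3J^{-0.01}n).
\]
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{t:main}]
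Let $J$ be the least power of two that exceeds both $(3/\epsilon)^{100}$ and a large constant. By Lemma~\ref{l:family}, Theorem~\ref{t:transfer} applies with $\log S=(\log 2J)^{C_1}$. Since $\log(3/\epsilon)\ge\log3>1$, constant factors can be absorbed in the power $C$. This proves \eqref{e:main}.

The rank of $x$ is at most the number of $\bar x$ whose likelihood is at least that of $x$. With $\bar\rho=\max\{1,\rho\}$, Minkowski's inequality bounds the $L^{\bar\rho}$ norm of this number by $\sum_{\bar x}Z(x,\bar x)^{m/\bar\rho}\le e^{\epsilon n}$. This proves \eqref{e:moment}.
\end{IEEEproof}

\begin{corollary}\label{c:info}
For every random $\X\in\{0,1\}^n$ with $H(\X)>0$, one copy $\Y$ satisfies
\[
I(\X;\Y)\ge\frac{H(\X)}{2\,m\big(H(\X)/(2n)\big)}.
\]
\end{corollary}
\begin{IEEEproof}
Let $\epsilon=H(\X)/(2n)$ and $m=m(\epsilon)$. Shannon entropy is at most R\'enyi entropy of order $1/2$. Jensen's inequality therefore gives
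\[
H(\X|\Y_{(1)},\dots,\Y_{(m)})\le\log\sum_{x,\bar x}\sqrt{P(x)P(\bar x)}\,Z(x,\bar x)^m\le\epsilon n,
\]
where we used $2\sqrt{P(x)P(\bar x)}\le P(x)+P(\bar x)$ and \eqref{e:main}. By conditional independence, $mI(\X;\Y)\ge I(\X;\Y_{(1)},\dots,\Y_{(m)})\ge H(\X)/2$.
\end{IEEEproof}

\begin{corollary}
For all integers $1\le b\le n$ there is a checksum $\{0,1\}^n\to\{0,1\}^b$ such that every string can be recovered from its checksum and $4m(\epsilon)$ copies with error probability at most $2^{-b}$, where $\epsilon=b\log2/(2n)$.
\end{corollary}
\begin{IEEEproof}
Join distinct $x,\bar x$ when $Z(x,\bar x)^{m(\epsilon)}\ge2^{-b/2}$. By \eqref{e:main}, all degrees are below $2^b$. Take a proper coloring with $2^b$ colors as the checksum. Maximum likelihood decoding within a color class errs with probability at most $2^{-3b/2}\cdot2^{b/2}$.
\end{IEEEproof}

We now show that the decay in $m$ is slower than every power.

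\begin{theorem}\label{t:rate}
There are $c,C'>0$, depending only on $\delta$ and $\beta$, such that for every $\rho>0$ and all sufficiently large $m$,
\[
\rho\,\exp\Big(-\frac{C'\log m}{\log\log m}\Big)\le E^{(c)}_\rho(m)\le\rho\,\exp\big(-(\log m)^c\big).
\]
\end{theorem}
\begin{IEEEproof}
The upper bound is \eqref{e:moment} with $\epsilon=\exp(-(\log m)^{1/(2C)})$.

For the lower bound, let $\ell$ be large and put $m_\ell=\ell^{(c_0/2)\log\log\ell}$. Some distinct $u,v\in\{0,1\}^\ell$ satisfy $Z(u,v)\ge e^{-1/m_\ell}$. Otherwise the union bound would give reconstruction from $\lceil2\ell m_\ell\rceil$ copies, and hence from as many traces, contradicting Fact~\ref{f:lower}.

Let the password consist of $\lfloor n/\ell\rfloor$ independent blocks, each uniform on $\{u,v\}$, followed by zeros. Reveal the block boundaries in every copy. If $q$ is the posterior probability that a given block equals $u$, then the conditional entropy of that block is at least
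\[
\log2\cdot\bE[4q(1-q)]\ge\log2\cdot\big(\bE\,2\sqrt{q(1-q)}\big)^2=\log2\cdot Z(u,v)^{2m}.
\]
By \eqref{e:arikan} and Jensen's inequality, $E^{(c)}_\rho(m)\ge\rho e^{-2}(\log2)/\ell$ whenever $m\le m_\ell$. This condition can be met with $\log\ell=O(\log m/\log\log m)$.
\end{IEEEproof}

\begin{remark}
For the source in this proof, $I(\X;\Y)\le(1-Z(u,v)^2)H(\X)\le2H(\X)/m_\ell$. The denominator in Corollary~\ref{c:info} therefore cannot be replaced by a polynomial in $n/H(\X)$.
\end{remark}

\subsection{Decentralized Mechanism}

For comparison, an elementary argument shows that uncoordinated agents cannot drive the exponent to zero.

\begin{proposition}
If $\X$ is uniform, then for all $m$, $n$, $\rho>0$ and all $G_1,\dots,G_m$,
\[
\bE\Big[\min_iG_i(\X|\Y_{(i)})^\rho\Big]\ge\frac12\Big(\frac{(1-\delta/2)^{-n}}{2m}\Big)^{\rho}.
\]
\end{proposition}
\begin{IEEEproof}
Given the positions, true values and flips of the bits retained for agent $i$, the $D$ deleted bits are still uniform. Hence $\bP(G_i\le t)\le t\,\bE2^{-D}=t(1-\delta/2)^n$. Apply the union bound with $t=(1-\delta/2)^{-n}/(2m)$.
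\end{IEEEproof}

\section{Proof of Theorem~\ref{t:transfer}}\label{s:proof}

We construct statistics at scales $J_0<\dots<J_r$. The mean of the $j$-th statistic, known to accuracy $\tau_j$, will nearly determine $J_j$ bits of the password, even if the place of measurement is uncertain by $J_j$ positions. From one level to the next, the accuracy is squared, up to a power of the scale, while the scale is raised to the power $2.9$. The accuracy thus becomes nearly $1/J_r$, and we show that this can be reached with a sublinear number of copies.

Throughout, $J$ is large, and implied constants do not depend on the level $j$.

\subsection{Parameters, colors and clocks}

Let $J_0=J$, and let $J_{j+1}$ be the largest power of two not exceeding $J_j^{2.9}$. Put
\[
\gamma=(1-2\beta)^{6\log S},\qquad\tau_0=\gamma S^{-63},\qquad\tau_{j+1}=\tau_j^2J_j^{-0.97}.
\]
Let $r\ge1$ be the least integer with $1.44^r\ge50\log(1/\tau_0)/\log J_0$. Then
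\begin{equation}\label{e:scales}
\log J_r=O(\log^3S),\qquad\tau_r\ge J_r^{-1.1}.
\end{equation}
The first bound holds because $2.9<1.44^3$. For the second, $J_{j+1}^{1.08}\ge J_j^{3.13}$ gives $\tau_{j+1}J_{j+1}^{1.08}\ge(\tau_jJ_j^{1.08})^2$. Hence $\tau_rJ_r^{1.08}\ge\tau_0^{2^r}\ge J_r^{-0.02}$, where we used $\log J_r\ge2.88^r\log J_0$.

Let $N$ be the least power of two with $N\ge10\log J_r$, and let $\zeta=e^{-N}$. By \eqref{e:scales} and the hypothesis on $S$,
\[
N\le J_0^{0.001},\qquad\zeta\le J_r^{-10}\le\tau_j\quad(0\le j\le r),\qquad(3r+3)/N\le p/2.
\]

We work with strings $x\in\{0,1\}^{\mathbb Z}$. Each position receives an independent \emph{mark}, which consists of its bit, flipped with probability $\beta$, and a set of colors. There are six \emph{data colors}, each present with probability $p/12$, and $3r+3$ \emph{clocks}, each present with probability $1/N$. All these choices are independent. The \emph{view from $s$} is the sequence of marks with a nonempty color set at positions after $s$. It does not include the positions.

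One copy of a finite string suffices to simulate the view from $0$ of that string padded with zeros. Indeed, a color set is nonempty with some probability $p_*\le p$. Keep each bit of the copy with probability $p_*/p$, attach a color set conditioned to be nonempty, and append a simulated view of the padding.

For a given clock, let $\sigma_h(s)$ be the position of its $h$-th occurrence, or \emph{tick}, after $s$. An interval is \emph{regular} if, in each of its subintervals $I$, the number of ticks of every clock is within $\sqrt{N|I|}$ of $|I|/N$. By Hoeffding's inequality, an interval of length at most $J_r^2$ is irregular with probability at most $2(3r+3)J_r^4e^{-2N}\le\zeta$. All intervals whose regularity we use are this short.

Let $\Lambda\ge N^4$ be an integer, and let $\Delta=\lfloor N^2\sqrt\Lambda\rfloor$. If $(s,s+\Lambda+\Delta]$ is regular, then
\begin{equation}\label{e:tick}
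|\sigma_h(s)-s-hN|\le\Delta\qquad\text{whenever }hN\le\Lambda.
\end{equation}
This follows by counting the ticks in $(s,s+hN\pm\Delta]$, since $\Delta\le\Lambda$ and $\Delta/N>\sqrt{2N\Lambda}$.

\begin{definition}
A \emph{probe} $F$ is a function of the view, with values in the unit ball of a finite-dimensional Euclidean space. We write $F(s)$ for its value on the view from $s$. It is \emph{$R$-local} if
\[
\widetilde F(s)=F(s)\,\mathbf 1\{(s,s+R]\text{ is regular}\}
\]
is a function of the marks in $(s,s+R]$.
\end{definition}

\begin{definition}
A function $f$ on $\mathbb Z$ is \emph{$J$-smooth} if $\|\nabla^ef\|\le(2/J)^e$ everywhere, for $0\le e\le N$. A function on $\mathbb Z^2$ is \emph{$(J',J)$-smooth} if $\|\nabla_1^{e'}\nabla_2^ef\|\le(2/J')^{e'}(2/J)^e$ everywhere, for $0\le e,e'\le N$.
\end{definition}

\subsection{The probes}

At each level $j$ we define a raw probe $\Psi_j$, a compressed probe $F_j$ and a smoothed probe $\Phi_j$. The raw probe is $R_j$-local with $R_j\le3J_j$. When the string is $x$, we write
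\[
\psi_j^x(s)=\bE\Psi_j(s),\qquad\varphi_j^x(s)=\bE\Phi_j(s).
\]
A \emph{new} clock is one not used earlier in the construction. Each probe ignores the colors that it does not use, so a new clock is independent of all the values of the earlier probes. The construction uses $3r+2$ clocks, which leaves one for Lemma~\ref{l:block}.

\noindent\textbf{The first raw probe:} Let $t_1,t_2,\dots$ be the separating family, and put
\[
\mathbf t(y)=2^{-1/2}\big(1,\,S^{-1/2}t_1(y),\,S^{-1/2}t_2(y),\dots\big).
\]
Let $g(u)$ be the mean of $\mathbf t$ on a trace of $u$ with retention probability $p/12$. The points $g(u)$ lie in the unit ball. For distinct words of length $2J_0$, they are at least $S^{-2}$ apart.

Using a new clock, read the view from $s$ up to the tick $\sigma=\sigma_{2J_0/N}(s)$. The data colors select six subsequences $y_1,\dots,y_6$ of $x(s,\sigma]$. Given $\sigma$, these are independent traces. Write each coordinate of $\mathbf t(y_1)\otimes\dots\otimes\mathbf t(y_6)$ as a multilinear polynomial in the selected bits, using $x_a^2=x_a$. Replace each bit $x_a$ by its unbiased estimate $(\hat x_a-\beta)/(1-2\beta)$, where $\hat x_a$ is the observed bit, and multiply the result by $\gamma$. This defines $\Psi_0(s)$.

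The polynomials have degree at most $6\log S$, so the factor $\gamma$ ensures $\|\Psi_0\|\le1$. By \eqref{e:tick}, $\Psi_0$ is $3J_0$-local, and
\begin{equation}\label{e:basemean}
\psi_0^x(s)=\gamma\,\bE\,g(x(s,\sigma])^{\otimes6}.
\end{equation}

\noindent\textbf{Compression:} We use the subspace form of the Johnson--Lindenstrauss lemma (see \cite[Lemma~5.1]{bddw}). For any $K$ subspaces of dimension at most $D$, there is a linear map $A$ into $\mathbb R^d$, with $d=O(D+\log K)$, such that $\|z\|/2\le\|Az\|\le\|z\|$ on their union. We apply it to the following subspaces:
\begin{itemize}
\item the lines through the possible values of $\widetilde\Psi_j$;
\item for each pair of strings, the span of the means of $\widetilde\Psi_j(s)$ under these two strings, for $s\in[0:7NJ_j]$.
\end{itemize}
Each span has dimension $O(NJ_j)$, and depends only on the bits in $(0,8NJ_j]$. In all there are $e^{O(NJ_j)}$ subspaces. We obtain a map $A_j$ into dimension $d_j=O(NJ_j)$. Set $F_j=A_j\Psi_j$ when this vector has norm at most $1$, and $F_j=0$ otherwise. Then $F_j$ is $R_j$-local and $\widetilde F_j=A_j\widetilde\Psi_j$.

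\noindent\textbf{Smoothing:} Let $w_j$ be the law of a sum of $N+1$ independent variables, of which $N$ are uniform on $[1:J_j/N]$ and one is uniform on $[1:4J_j]$. With a new clock, put
\[
\Phi_j(s)=\sum_hw_j(h)F_j(\sigma_h(s)),\qquad\kappa_j(t)=\sum_hw_j(h)\bP(\sigma_h(0)=t).
\]
Thus $\varphi_j^x(s)=\sum_t\kappa_j(t)\bE F_j(s+t)$.

\begin{lemma}\label{l:smooth}
Fix a level, and omit its index.
\begin{enumerate}
\item The probe $\Phi$ is $7NJ$-local, and $\|\nabla^e\kappa\|_1\le(2/J)^e$ for $0\le e\le N$. In particular, $\varphi^x$ is $J$-smooth.
\item Let $\nu$ be a probability measure on $[0:J]$, and let $\omega=\nu*\kappa$. Then $\omega([0:7NJ])\ge1-\zeta$, and $\omega(s)\ge1/(8NJ)$ for $s\in[(2N+1)J:3NJ]$. For all $x,\bar x$,
\begin{equation}\label{e:lift}
\|\av{\omega}{\psi^x-\psi^{\bar x}}\|\le2\|\av{\nu}{\varphi^x-\varphi^{\bar x}}\|+O(\zeta).
\end{equation}
\item We have $\bE\|\Phi(s)-\varphi^x(s)\|^2=O(N^3R/J)$.
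\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The weight $w$ is supported on $[N+1:5J]$. It is at most $1/(4J)$, with equality on $(J,4J]$. Applying one difference to each of $e$ short uniform factors gives $\|\nabla^ew\|_1\le(2N/J)^e$.

If $(s,s+7NJ]$ is regular, \eqref{e:tick} gives $\sigma_{5J}(s)\le s+6NJ$. This proves locality and the bound on the mass of $\omega$. For $t\ge1$ we have $\kappa(t)=N^{-1}\bE\,w(1+\mathrm{Bin}(t-1,1/N))$, and therefore
\[
\nabla^e\kappa(t)=N^{-1-e}\,\bE\,(\nabla^ew)(1+\mathrm{Bin}(t-1,1/N))=N^{-e}\sum_{h\ge1}\nabla^ew(h)\bP(\sigma_h(0)=t).
\]
For $t\le0$ and $e\le N$, the difference $\nabla^e\kappa(t)$ is zero, since $\kappa$ vanishes up to $N$. Summing over $t$ proves part 1.

For $t\in[2NJ:3NJ]$, Chebyshev's inequality puts $1+\mathrm{Bin}(t-1,1/N)$ in $(J,4J]$ with probability at least $1/2$. This gives the lower bound on $\omega$. Next, up to an error $O(\zeta)$,
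\[
\av{\nu}{\varphi^x}=A\sum_{s=0}^{7NJ}\omega(s)\bE\widetilde\Psi(s),
\]
and the sum on the right is within $O(\zeta)$ of $\av{\omega}{\psi^x}$. The difference of two such sums lies in one of the subspaces preserved by $A$. This proves \eqref{e:lift}.

For part 3, take $s=0$. Except with probability $\zeta$, $\Phi(0)$ equals the sum of $w(h)\widetilde F(\sigma_h(0))$ over the ticks in $(0,6NJ]$. This sum has norm at most $1$, and depends on $O(NJ/R)$ independent blocks of $R$ marks. Resample one block. The terms at ticks in that block or the preceding one change the sum by at most $R/J$. Earlier terms are unchanged. All later ticks have their indices shifted by the same amount, at most $R$, which changes the sum by at most $R\|\nabla w\|_1\le2NR/J$. The Efron--Stein inequality, applied to each coordinate, gives variance $O((NJ/R)(NR/J)^2+\zeta)$.
\end{IEEEproof}

\noindent\textbf{The next raw probe:} For $j<r$, write $J=J_j$, and put
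\[
L=J^2/(4N^4),\qquad T=L/J.
\]
Take two new clocks, with ticks $\sigma$ and $\sigma'$. We regard matrices of order $Td_j$ as $T\times T$ arrays of blocks, and call the blocks $(i,i')$ with $|i-i'|\le8N$ the \emph{band}. The matrix $\Psi_{j+1}(s)$ is zero on the band. Its other blocks are
\[
T^{-1}\,\Phi_j(\sigma_{iJ/N}(s))\otimes\Phi_j(\sigma'_{i'J/N}(s)).
\]
Its norm is at most $1$. By \eqref{e:tick} with $\Lambda=L$ and $\Delta=J/2$, it is local with $R_{j+1}=2L\le J_{j+1}^{0.7}$.

Let $\mu_i$ be the law of $\sigma_{iJ/N}(0)$ conditioned to lie within $J/2$ of $iJ$. This event has probability at least $1-\zeta$. Define
\[
v^x(s)=T^{-1/2}\big(\av{\mu_i}{\varphi_j^x(s+\cdot)}\big)_{i=1}^T\in\mathbb R^{Td_j}.
\]
This function is $J$-smooth. Outside the band,
\begin{equation}\label{e:offband}
\psi_{j+1}^x(s)=v^x(s)\otimes v^x(s)+O(\zeta),
\end{equation}
with the error measured in Frobenius norm. To see this, fix a block and condition on the two new clocks, which are independent. Except with probability $2\zeta$, the two ticks are at least $7NJ$ apart. The two values of $\widetilde\Phi_j$ then depend on disjoint sets of marks, so the expectation for deterministic positions this far apart factorizes up to $O(\zeta)$. Each of the at most $T^2$ blocks thus has error $O(\zeta/T)$.

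\subsection{The mean of a probe nearly determines the string}

Put $N_1=2N+2$, and call $(N_1J_j,(N_1+1)J_j]$ the \emph{core} at level $j$. Let $\epsilon_0=J_0^{-0.3}$ and $\epsilon_{j+1}=\epsilon_j+J_j^{-0.01}$, so that $\epsilon_r\le2J_0^{-0.01}$.

\begin{lemma}\label{l:core}
Let $0\le j\le r$, and let $\nu$ be any probability measure on $[0:J_j]$. Suppose that $\mathcal U\subset\{0,1\}^{\mathbb Z}$ satisfies
\[
\|\av{\nu}{\varphi_j^x-\varphi_j^{\bar x}}\|\le\tau_j\qquad\text{for all }x,\bar x\in\mathcal U.
\]
Then the strings in $\mathcal U$ have at most $e^{\epsilon_jJ_j}$ distinct restrictions to the core.
\end{lemma}

The construction commutes with translations, so the lemma also applies to translated measures and cores.

\begin{IEEEproof}
\emph{Level $0$.} Write $J=J_0$, $\omega=\nu*\kappa_0$ and $z(u)=g(u)^{\otimes3}$. By \eqref{e:basemean}, the matrix $\Gamma^x=\gamma^{-1}\av{\omega}{\psi_0^x}$ is a convex combination of matrices $z(u)\otimes z(u)$, where $u$ ranges over substrings of $x$. Fix $\bar x\in\mathcal U$. By \eqref{e:lift}, $\|\Gamma^x-\Gamma^{\bar x}\|=O(S^{-63})$ for all $x\in\mathcal U$.

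Let $V$ be the span of the vectors $z(\bar x(s,s+a])$ with $s\in[0:7NJ]$ and $a\in[J:3J]$. Its dimension is at most $D=24NJ^2$. These substrings carry all but $2\zeta$ of the weight in $\Gamma^{\bar x}$.

For $x\in\mathcal U$, let $u^x=x(N_1J,(N_1+2)J]$. Since $2J/N$ is the mode of $\mathrm{Bin}(2J,1/N)$,
\[
\bP(\sigma_{2J/N}(0)=2J)=N^{-1}\bP\big(\mathrm{Bin}(2J,1/N)=2J/N\big)\ge\frac1{3NJ}.
\]
Hence $u^x$ has weight at least $1/(24N^2J^2)$ in $\Gamma^x$. Evaluating the quadratic forms of $\Gamma^x$ and $\Gamma^{\bar x}$ on unit vectors orthogonal to $V$ gives
\[
\dist(z(u^x),V)^2=O(N^2J^2S^{-63})\le S^{-60}.
\]
Apply Lemma~\ref{l:ladder} of the Appendix to the points $g(u^x)$, with $\eta=S^{-2}$ and $\xi=S^{-30}$. Its hypothesis holds because $10D\le S^3$. The logarithm of the number of words $u^x$ is then $O(D^{1/3}\log S)\le J^{0.7}$. Each word $u^x$ determines the bits in the core.

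\emph{From level $j$ to level $j+1$.} Unprimed symbols refer to level $j$, and primed symbols to level $j+1$. Put $M=J'/J\le J^{1.9}$. Let $\nu$ and $\mathcal U$ satisfy the hypothesis at level $j+1$, and define
\[
\omega=\nu*\kappa',\qquad\Gamma^x=\av{\omega}{v^x\otimes v^x}.
\]
By \eqref{e:lift} and \eqref{e:offband}, the matrices $\Gamma^x$, $x\in\mathcal U$, agree outside the band up to $O(\tau')$.

\emph{Step 1: the band has few possible values.} Let
\[
Q^x(u,h)=\sum_a\kappa'(a)\,\varphi^x(u+a)\otimes\varphi^x(u+a+h).
\]
Differences in $u$ can be moved onto $\kappa'$, and differences in $h$ act on the last factor. Thus $Q^x$ is $(J',J)$-smooth. Block $(i,i')$ of $\Gamma^x$ equals
\[
T^{-1}\sum_{u,t,t'}\nu(u)\mu_i(t)\mu_{i'}(t')\,Q^x(u+t,t'-t).
\]
On the band, this involves only the values of $Q^x$ on $[0:2J']\times[-9NJ:9NJ]$. By Lemma~\ref{l:newton}, we can split $\mathcal U$ into
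\[
\exp(O(N^4d^2))=\exp(O(N^6J^2))
\]
classes, within each of which these values agree up to $O(\zeta)$. Fix a class and a string $\bar x$ in it. Every $x$ in the class satisfies
\begin{equation}\label{e:gram}
\|\Gamma^x-\Gamma^{\bar x}\|=O(\tau').
\end{equation}

\emph{Step 2: the vectors $v^x(s)$ lie near a common subspace.} By Lemma~\ref{l:newton}, the vectors $v^x(s)$ with $s\in[0:7NJ']$ are within $\zeta$ of a subspace $V^x$ of dimension at most $D=7N^2M$. Put $V=V^{\bar x}$. Let $\Pi$ be the projection onto the orthogonal complement of $V$ in $V+V^x$. It has rank at most $D$. For $s\in[0:7NJ']$,
\[
\dist(v^x(s),V)^2\le\|\Pi v^x(s)\|^2+\zeta^2,\qquad\|\Pi v^{\bar x}(s)\|\le\zeta.
\]
Since $\|\Pi\|\le\sqrt D$, \eqref{e:gram} gives
\begin{equation}\label{e:rank}
\sum_s\omega(s)\dist(v^x(s),V)^2\le\operatorname{tr}\big(\Pi(\Gamma^x-\Gamma^{\bar x})\big)+O(\zeta)=O(N\sqrt M\,\tau').
\end{equation}

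\emph{Step 3: describing $x$.} For an offset $o\in[1:L]$, consider the points
\[
s_b=N_1J'-(N_1+\tfrac12)J+o+bL,\qquad0\le b<J'/L.
\]
As $o$ varies, they fill an interval of $J'$ points on which $\omega\ge1/(8NJ')$. By \eqref{e:rank}, there is an offset for which the average over $b$ of $\dist(v^x(s_b),V)^2$ is $O(N^2\sqrt M\tau')$.

Fix a $\zeta$-net of the unit ball of $V$, of size at most $(3/\zeta)^D=\exp(O(N^3M))$. Let $y_b=(y_{b,i})_{i=1}^T$ be a point of the net closest to $v^x(s_b)$. The average of
\[
\big\|\av{\mu_i}{\varphi^x(s_b+\cdot)}-\sqrt T\,y_{b,i}\big\|^2
\]
over the $M$ pairs $(b,i)$ is $O(N^2\sqrt M\tau')$. Call a pair \emph{bad} if this quantity exceeds $\tau^2/4$. The fraction of bad pairs is at most
\[
O(N^2\sqrt M\,\tau'/\tau^2)=O(J^{-0.018}).
\]

Consider now all strings with the same class, offset, net points and set of bad pairs. For a pair $(b,i)$ that is not bad, their vectors $\av{\mu_i}{\varphi^x(s_b+\cdot)}$ are within $\tau$ of each other. By the induction hypothesis, they have at most $e^{\epsilon_jJ}$ restrictions to
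\[
s_b+(i-\tfrac12)J+(N_1J,(N_1+1)J].
\]
For a bad pair, they have at most $2^J$. These $M$ intervals tile the core of level $j+1$ shifted by $o$, so they miss at most $L$ of its positions.

It remains to add up. The logarithm of the number of restrictions to the core, divided by $J'$, is at most
\[
\epsilon_j+O\Big(\frac{N^6J^2}{J'}+\frac{N^3M}{L}+\frac1J+J^{-0.018}+\frac L{J'}\Big).
\]
The five terms account for the class, the net points, the set of bad pairs, the bits of the bad pairs, and the offset together with the missed positions. The second term is $O(N^7J^{-0.1})$, and the first and last are $O(N^6J^{-0.9})$. The total is therefore at most $\epsilon_j+J^{-0.01}$.
\end{IEEEproof}

\subsection{A sublinear number of copies}

From now on, $J=J_r$. Let $B$ be the largest power of two not exceeding $J^{1.96}$, and put $k=\lceil J^{1.93}\rceil$ and $\theta=J^{-0.01}$.

\begin{lemma}\label{l:block}
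There is a randomized rule that maps any $k$ words to a list of at most $e^{(\epsilon_r+2\theta)B}$ strings of length $B$, with the following property. For every $x\in\{0,1\}^B$, the list formed from $k$ copies of $x$ contains $x$ with probability at least $1-\theta$.
\end{lemma}
\begin{IEEEproof}
Pad $x$ with zeros and simulate a view from each copy. For $i\in[1:B/J]$, evaluate $\Phi_r$ at tick number $iJ/N$ of the remaining clock. Let $\widehat\varphi_i$ be the average of these values over the $k$ views.

Let $\nu_i$ be the empirical distribution of the true positions of these $k$ ticks. It is unknown to the agents. Given the remaining clock in every view, $\widehat\varphi_i$ has mean $\av{\nu_i}{\varphi_r^x}$. By Lemma~\ref{l:smooth}, its variance is $O(N^3J^{-0.3}/k)$. Hence, by \eqref{e:scales}, the inequality
\begin{equation}\label{e:test}
\|\widehat\varphi_i-\av{\nu_i}{\varphi_r^x}\|\le\tau_r/2
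\end{equation}
fails with probability $O(N^3J^{-0.3-1.93+2.2})\le J^{-0.025}$. By Markov's inequality, it fails for more than a fraction $\theta$ of the indices with probability at most $J^{-0.015}$. By \eqref{e:tick}, except with probability $k\zeta$, every $\nu_i$ is supported within $\Delta=\lfloor N^2\sqrt B\rfloor\le J^{0.982}$ of $iJ$.

Put a string on the list if there \emph{exist} empirical distributions $\nu_i$ of $k$ points, each supported within $\Delta$ of $iJ$, for which that string satisfies \eqref{e:test} at all but a fraction $\theta$ of the indices. The true string is on the list with probability at least $1-\theta$.

There are at most $(k+1)^{2\Delta+1}$ choices for each $\nu_i$. Fix these choices and the set of exceptional indices. For each other index, Lemma~\ref{l:core} leaves at most $e^{\epsilon_rJ}$ possibilities for the bits in $(i-\frac12)J+(N_1J,(N_1+1)J]$. Taken over all $i$, these intervals cover all but at most $(N_1+1)J$ positions of $[1:B]$. The logarithm of the size of the list is thus at most
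\[
\frac BJ\Big((2\Delta+1)\log(k+1)+\log2+\epsilon_rJ+\theta J\Big)+(N_1+1)J\le(\epsilon_r+2\theta)B.
\]
\end{IEEEproof}

\subsection{All lengths}

Since $k\log B$ is much smaller than $B$, we can now afford to guess block boundaries. Paying for boundaries in this way is a classical device for synchronization channels \cite{dobrushin}.

\begin{IEEEproof}[Proof of Theorem~\ref{t:transfer}]
First let $n=KB$, and take $k$ copies. There are at most $(B+1)^{kK}$ ways to cut each of them into $K$ pieces of length at most $B$. For each way, apply Lemma~\ref{l:block} to each block, with independent randomness for different blocks. Let $\mathcal L$ consist of the strings that, for some way of cutting, have all but at most $2\theta K$ blocks on the corresponding lists. With $\epsilon=3J_0^{-0.01}$,
\[
|\mathcal L|\le(B+1)^{kK}\,2^K\,2^{2\theta n}\,e^{(\epsilon_r+2\theta)n}\le e^{(\epsilon_r+5\theta)n}\le e^{\epsilon n}.
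\]
For the true cuts, the blocks fail independently, each with probability at most $\theta$. By the Chernoff bound, every $x$ satisfies
\[
\bP_x(x\notin\mathcal L)\le e^{-\alpha n},\qquad\alpha=\theta/(3B),
\]
where $\bP_x$ refers to copies of $x$.

Applying data processing to the event $\{\bar x\in\mathcal L\}$ gives
\[
Z(x,\bar x)^k\le\bP_x(\bar x\in\mathcal L)^{1/2}+e^{-\alpha n/2}.
\]
Put $h=\lceil1/\alpha\rceil$ and $m_0=2kh$. By \eqref{e:scales}, $m_0\le J_r^4=\exp(O(\log^3S))$. If $\bP_x(\bar x\in\mathcal L)\ge e^{-\alpha n}$, then $Z(x,\bar x)^{m_0}\le4\bP_x(\bar x\in\mathcal L)$. Otherwise $Z(x,\bar x)^{m_0}\le4^he^{-n}$. Summing over $\bar x$, we obtain
\begin{equation}\label{e:multiple}
\sum_{\bar x}Z(x,\bar x)^{m_0}\le4e^{\epsilon n}+4^h.
\end{equation}

Finally, let $x$ have any length $n$. Apply \eqref{e:multiple} to $x$ repeated $KB$ times. By \eqref{e:super},
\[
\Big(\sum_{\bar x\in\{0,1\}^n}Z(x,\bar x)^{m_0}\Big)^{KB}\le4e^{\epsilon nKB}+4^h.
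\]
Take the $KB$-th root and let $K\to\infty$. This proves the claim for $m_0$, and hence for every $m\ge m_0$.
\end{IEEEproof}

\appendices
\section{Additional Lemmas}

The first lemma bounds the dimension and the metric entropy of smooth functions. As above, $N$ is large and $\zeta=e^{-N}$.

\begin{lemma}\label{l:newton}
Let $a,a'$ be positive integers.
\begin{enumerate}
\item The values of a $J$-smooth function on $[0:aJ]$ are within $\zeta$ of a subspace of dimension at most $aN$.
\item Fix a rectangle with sides $a'J'$ and $aJ$. The $(J',J)$-smooth functions with values in $\mathbb R^d$ can be split into $\exp(O(aa'N^3d))$ classes, so that two functions in the same class differ by $O(\zeta)$ throughout the rectangle.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $0\le t\le J$, Newton's formula gives
\[
\Big\|f(s+t)-\sum_{e<N}\binom te\nabla^ef(s)\Big\|\le\binom tN\sup\|\nabla^Nf\|\le\frac{2^N}{N!}\le\zeta.
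\]
For part 1, take the span of the vectors $\nabla^ef(iJ)$ with $0\le e<N$ and $0\le i<a$.

For part 2, cut the rectangle into $aa'$ rectangles with sides $J'$ and $J$, and apply the formula in both variables. On each small rectangle, $f$ is within $O(\zeta)$ of a linear combination of the $N^2$ vectors $(J'/2)^{e'}(J/2)^e\nabla_1^{e'}\nabla_2^ef$, evaluated at its corner. The coefficients do not depend on $f$. They are at most $2^{e+e'}/(e!\,e'!)$, so their sum is $O(1)$. Each of the vectors lies in the unit ball, which can be split into at most $(5/\zeta)^d$ cells of diameter at most $\zeta$. Classify $f$ by the cells of these vectors.
\end{IEEEproof}

The second lemma says that a separated set is small if its third tensor powers lie near a subspace of low dimension. It is an approximate analogue of bounds on the size of a set in terms of its Hilbert function, see, e.g., \cite{niewang}. The recursion in the proof is modeled on the usual proof of the Sauer--Shelah lemma.

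\begin{lemma}\label{l:ladder}
Let $\mathcal A$ be a finite subset of a Euclidean unit ball. Suppose that its points have first coordinate $2^{-1/2}$ and pairwise distances at least $\eta\in(0,1]$. Let $D$ be a positive integer, and let $0<\xi\le(\eta/(10D))^6$. If all the tensors $a^{\otimes3}$, $a\in\mathcal A$, are within $\xi$ of one subspace of dimension at most $D$, then
\[
\log|\mathcal A|\le5D^{1/3}\log(12D/\xi).
\]
\end{lemma}
\begin{IEEEproof}
Contracting two factors with the first basis vector maps $a^{\otimes3}$ to $a/2$. So $\mathcal A$ is within $2\xi$ of a subspace of dimension at most $D$. The projections of its points onto that subspace are at least $\eta/2$ apart. Fix an orthonormal basis $(e_i)$ of the subspace, and put $\eta_1=\eta/(6\sqrt D)$.

\emph{Splitting.} We claim that every $\mathcal B\subset\mathcal A$ with $|\mathcal B|\ge3$ has subsets $\mathcal B_0,\mathcal B_1$, each of size at least $|\mathcal B|\xi/(12D)$, and a linear form $\lambda$ of norm at most $1$, such that $|\lambda|\le\xi$ on $\mathcal B_0$ and $|\lambda|\ge\eta_1$ on $\mathcal B_1$.

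For each $i$, sort $\mathcal B$ by the coordinate along $e_i$, and discard $\lceil|\mathcal B|/(4D)\rceil-1$ points from each end. Let $[\alpha_i,\alpha_i']$ be the range of the remaining coordinates. More than half of the points are never discarded, so at least two are. Hence $\alpha_i'-\alpha_i\ge\eta/(2\sqrt D)$ for some $i$. Let $\mathcal B_1$ be the set of points whose $i$-th coordinate is at least $\alpha_i'$. It has at least $|\mathcal B|/(4D)$ points, and at least $|\mathcal B|/(4D)$ points have coordinate at most $\alpha_i$. A fraction at least $\xi/3$ of the latter lie in one interval $[\alpha,\alpha+\xi]$ with $-1\le\alpha\le\alpha_i$. These form $\mathcal B_0$. The claim holds with $\lambda(a)=(e_i\cdot a-\sqrt2\,\alpha\,a^{(1)})/3$, where $a^{(1)}$ is the first coordinate of $a$.

\emph{Ladders.} A \emph{ladder} of degree $q$ in $\mathcal B$ is a sequence of pairs $(a_i,f_i)$, where $a_i\in\mathcal B$ and $f_i$ is a product of $q$ linear forms of norm at most $1$, such that
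\[
|f_i(a_i)|\ge\eta_1^q,\qquad|f_i(a_{i'})|\le\xi\quad\text{for }i'<i.
\]
Every nonempty set has a ladder of length one in each degree, given by a power of the first coordinate. Now take a ladder of degree $q$ in $\mathcal B_0$, and append a ladder of degree $q-1$ in $\mathcal B_1$ with its functions multiplied by $\lambda$. The result is a ladder of degree $q$ in $\mathcal B$. By induction on $h$, a set of size at least $(12D/\xi)^h$ has a ladder of degree $q$ and length at least $\sum_{i\le q}\binom hi$.

\emph{Rank.} Let $h=\lceil3(2D)^{1/3}\rceil\le5D^{1/3}$, and suppose that $|\mathcal A|\ge(12D/\xi)^h$. Since $\binom h3\ge2D$, there is a ladder of degree $3$ and length $2D$. Each $f_i(a)$ is the inner product of $a^{\otimes3}$ with a tensor of norm at most $1$. So the matrix $(f_i(a_{i'}))$ is, entry by entry, within $\xi$ of a matrix of rank at most $D$.

Set its entries with $i'<i$ to zero. The resulting triangular matrix has determinant at least $\eta_1^{6D}$ in absolute value. All its singular values are at most $2D$, and the $D$ smallest are at most $4D\xi$. Hence $\eta_1^6\le8D^2\xi$, that is, $\xi\ge\eta^6/(8\cdot6^6D^5)$. This contradicts the hypothesis on $\xi$.
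\end{IEEEproof}

\end{document}
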